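# A Short Analysis of Entropy Regularization for Uniform Metrical Task Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abernethy, Bartlett, Buchbinder and Stanton showed that an entropy-regularized, work-based algorithm is $\ln n+O(\log\log n)$ competitive for Metrical Task Systems (MTS) on the $n$-point uniform metric. We give a short, self-contained proof of their theorem, for the same algorithm and the same parameter. A single inequality about the algorithm's normalizing constant controls both the switching cost and the service cost. The argument runs in discrete time on arbitrary cost vectors, and the resulting bound has no additive constant.

## 1 Introduction

A household can buy electricity from any of $n$ suppliers. Each month it sees what every supplier would charge, and it may change supplier for a flat fee. Chasing the lowest price runs up fees, while staying put may run up bills. How close can the household come to the best plan in hindsight?

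This is the *metrical task system* problem of Borodin, Linial and Saks [1] on the uniform metric. Abernethy, Bartlett, Buchbinder and Stanton [2] approached it with a tool from online learning, choosing each distribution over states to minimize an entropy-regularized objective. Their main result, Theorem 2 of [2], is that the resulting algorithm has competitive ratio $\ln n+O(\log\log n)$. We show that this theorem takes only one inequality more than the usual analysis of exponential weights.

### Prior Work

For the uniform metric, Borodin, Linial and Saks [1] placed the randomized competitive ratio between the harmonic number $H_n$ and $2H_n$. Irani and Seiden [3] lowered the upper bound to $H_n+O(\sqrt{\log n})$.

The proof in [2] first invokes reductions from earlier papers, so that each cost vector charges a single state by a limited amount. It then passes to continuous paths of work vectors, using a monotonicity property of the algorithm. Finally it checks a differential inequality for a potential function, in two cases according to whether the charged state minimizes the work function.

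Other analyses concern different algorithms. Bansal, Buchbinder and Naor [4] and Buchbinder, Chen, Naor and Shamir [5] obtain near-optimal ratios by the primal-dual method. This requires a linear program, its dual, and a feasible dual solution maintained alongside the algorithm. Bubeck, Cohen, Lee and Lee [6] and Coester and Lee [7] use mirror descent, which extends to tree metrics. The $O(\log n)$ bound for stars in [6] rests on a reduction to continuous time, a differential inclusion, and Bregman divergence estimates for both the comparator and the Lagrange multipliers.

Our proof is closest to an older line of work. Charging cost to the logarithm of the total weight is the analysis of Weighted Majority and Hedge [8, 9]. Charging *movement* to lost weight is the idea behind the MTS bounds of Blum and Burch [10] and the shrinking dartboard algorithm [11]. Hwang [12] recently used it for generalized $k$-server on uniform metrics, where requests forbid states outright. The logarithm of the normalizer that we track is also the main term of the potential in [2].

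**Our Contributions** The algorithm and its asymptotic ratio are due to [2], and our contribution is the proof. In Section 2 we write the algorithm as exponential weights minus a common floor. The new step is Lemma 2: the floor falls so slowly that the normalizer registers almost all of the lost weight. Both costs then telescope, which gives the theorem in Section 3. We use no reduction of the input, no derivatives, no dual solution and no Bregman divergence. The only outside facts in the cost analysis are $1-x\le\ln(1/x)$ and the inequalities of Jensen and Bernoulli.

### 1.1 Preliminaries

**The Problem** The states are $[n]=\{1,\dots,n\}$, with $\delta(i,j)=1$ for $i\ne j$ and $\delta(i,i)=0$. An online algorithm starts at $\mathbf p^0=\langle1,0,\dots,0\rangle$. In round $t=1,\dots,T$ it sees $\mathbf c^t\in\mathbb R^n_+$, picks $\mathbf p^t$ in the probability simplex $\Delta_n$, and pays

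$$\mathbf p^t\cdot\mathbf c^t+\operatorname{dist}(\mathbf p^{t-1},\mathbf p^t),\qquad\text{where }\operatorname{dist}(\mathbf p,\mathbf p')=\sum_i\max\{p_i-p'_i,0\}.$$

The first term is the *service cost*. The second is the *switching cost*, the Earth Mover Distance for $\delta$.

We write $\mathrm{OPT}$ for the minimum of $\sum_t\big(\delta(s_{t-1},s_t)+c^t_{s_t}\big)$ over state sequences with $s_0=1$. Randomization does not help offline, since any sequence of distributions is realized by a random state sequence of the same expected cost. An algorithm is *$C$-competitive* if its cost is at most $C\cdot\mathrm{OPT}$ plus a constant independent of the cost sequence.

**The Work Function** The offline dynamic program is

$$W^0_i=\delta(1,i),\qquad W^t_i=\min_j\big\{W^{t-1}_j+c^t_j+\delta(j,i)\big\},$$

and $W^t_{\min}=\min_iW^t_i$. When discussing one round, we call its cost vector $\mathbf c$, leave quantities before the round unmarked, and put a prime on quantities after it. The following facts are standard.

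**Lemma 1.** *In every round and for every state $i$:*

*(a) $W_i\le W'_i\le W'_{\min}+1$;*

*(b) if $W'_i<W'_{\min}+1$, then $W'_i=W_i+c_i$.*

*Moreover, $W^T_{\min}\le\mathrm{OPT}$.*

*Proof.* Minimizing the recursion over $i$ gives $W'_{\min}=\min_j(W_j+c_j)\ge W_{\min}$. The recursion therefore reads

$$W'_i=\min\{W_i+c_i,\;W'_{\min}+1\}.$$

This gives (b) and the upper bound in (a), which $\mathbf W^0$ also satisfies. Hence $W_i\le W_{\min}+1\le W'_{\min}+1$, so both terms of the minimum are at least $W_i$.

For the last claim, take an optimal state sequence and put $s_{T+1}=s_T$. Sum the inequalities $W^t_{s_{t+1}}\le W^{t-1}_{s_t}+c^t_{s_t}+\delta(s_t,s_{t+1})$ over $t$, and use $W^0_{s_1}=\delta(s_0,s_1)$. ∎

## 2 Exponential Weights with a Floor

Fix $\lambda>\ln n$ and let

$$K=\frac1{1-ne^{-\lambda}}>1.$$

From a work vector $\mathbf W$ we form weights, a floor, a normalizer and a distribution:

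$$w_i=e^{-\lambda W_i},\qquad\theta=e^{-\lambda}\max_iw_i,\qquad Z=\sum_i(w_i-\theta),\qquad p_i=\frac{w_i-\theta}{Z}.\tag{1}$$

Since $W_i\le W_{\min}+1$, every term of $Z$ is nonnegative. Keeping only the largest gives

$$Z\ge(1-e^{-\lambda})\,e^{-\lambda W_{\min}}>0.\tag{2}$$

At time $0$ we have $Z^0=1-e^{-\lambda}$, and (1) returns the starting distribution $\mathbf p^0$.

### 2.1 Comparison with the Experts Setting

By Lemma 1(a), the weights and the floor never increase. Denote the weight lost in a round by

$$d_i=w_i-w'_i\ge0,\qquad D=\sum_id_i.$$

Without the floor, (1) would be Hedge, and the normalizer would fall by exactly $D$. With the floor, this remains true up to the factor $K$.

**Lemma 2.** *In every round, $D\le K(Z-Z')$. In particular, $Z'\le Z$.*

*Proof.* No weight falls by more than $D$, so neither does the maximum weight. Thus $\theta-\theta'\le e^{-\lambda}D$, and

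$$Z-Z'=D-n(\theta-\theta')\ge(1-ne^{-\lambda})D.\qquad∎$$

### 2.2 Bounding Costs using the Normalizer

**Lemma 3.** *In every round, both $\operatorname{dist}(\mathbf p,\mathbf p')$ and $\lambda\,\mathbf p'\cdot\mathbf c$ are at most $K\ln(Z/Z')$.*

*Proof.* Since $Z'\le Z$ and $\theta'\le\theta$,

$$p_i-p'_i\le\frac{(w_i-\theta)-(w'_i-\theta')}{Z}\le\frac{d_i}{Z}.$$

Summing positive parts and applying Lemma 2 gives

$$\operatorname{dist}(\mathbf p,\mathbf p')\le\frac DZ\le K\Big(1-\frac{Z'}Z\Big)\le K\ln\frac Z{Z'}.$$

For the service cost, suppose $p'_i>0$. Then $W'_i<W'_{\min}+1$, so $e^{\lambda c_i}=w_i/w'_i=1+d_i/w'_i$ by Lemma 1(b). As $p'_i\le w'_i/Z'$, we get

$$p'_ie^{\lambda c_i}\le p'_i+\frac{d_i}{Z'},$$

which also holds when $p'_i=0$. Now apply, in order, Jensen's inequality, this bound, Lemma 2 and Bernoulli's inequality:

$$e^{\lambda\,\mathbf p'\cdot\mathbf c}\le\sum_ip'_ie^{\lambda c_i}\le1+\frac D{Z'}\le1+K\Big(\frac Z{Z'}-1\Big)\le\Big(\frac Z{Z'}\Big)^K.\qquad∎$$

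## 3 The Regularized Algorithm for the Uniform Metric

Algorithm 2 of [2] is defined by the following rule, with the conventions $-\ln0=\infty$ and $0\cdot\infty=0\ln0=0$.

> **Algorithm** (Abernethy, Bartlett, Buchbinder and Stanton)
>
> 1. Update the work vector $\mathbf W$ with the new cost vector.
> 2. Form the penalties $f_i=-\ln\big(e^{\lambda(1+W_{\min}-W_i)}-1\big)$.
> 3. Play the $\mathbf q\in\Delta_n$ that minimizes $\sum_iq_i\ln q_i+\sum_iq_if_i$.

**Theorem 1.** *For every $\lambda>\ln n$, the algorithm plays the distribution (1), that is, $p_i\propto e^{\lambda(1+W_{\min}-W_i)}-1$. On every sequence of cost vectors its total cost is at most*

$$\frac{1+\lambda}{1-ne^{-\lambda}}\cdot\mathrm{OPT}.$$

*In particular, for $n\ge3$ and $\lambda=\ln n+2\ln\ln n$, its competitive ratio is at most*

$$\ln n+2\ln\ln n+1+O(1/\log n)=\ln n+O(\log\log n).$$

*Proof.* We have $e^{-f_i}=w_i/\theta-1=p_iZ/\theta$, so the objective equals $\sum_iq_i\ln(q_i/p_i)-\ln(Z/\theta)$. Relative entropy is nonnegative and vanishes only at $\mathbf q=\mathbf p$, so the algorithm plays (1).

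By (2), the value of $Z^0$ and Lemma 1,

$$\ln\frac{Z^0}{Z^T}\le\lambda W^T_{\min}\le\lambda\,\mathrm{OPT}.$$

Summing Lemma 3 over the rounds therefore bounds the switching cost by $K\lambda\,\mathrm{OPT}$ and the service cost by $K\,\mathrm{OPT}$. For the stated $\lambda$ we have $ne^{-\lambda}=1/\ln^2n<1$, so $K(1+\lambda)=1+\lambda+O(1/\log n)$. ∎

Theorem 1 contains Theorem 2 of [2] in full. The condition $n\ge3$ loses nothing, because for $n=2$ the prescribed $\lambda$ is negative and the penalties are undefined. In that case any $\lambda>\ln2$ may be used.

The choice of initial work vector affects only the additive constant. The analysis in [2] starts from $\mathbf W^0=\mathbf 0$, and Lemmas 1–3 hold for that start as well. The normalizer $Z^0$ is then $n$ times larger, and reaching the initial uniform distribution costs at most $1$. The bound on the cost thus grows by at most $1+K(1+1/\lambda)\ln n$.

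## 4 Conclusions and Open Problems

The algorithm of [2] is Hedge on the work function with a floor subtracted. The floor removes all probability from the states whose service cost the work function may fail to record. Because the floor is only an $e^{-\lambda}$ fraction of the largest weight, subtracting it costs only the factor $1/(1-ne^{-\lambda})$ in the analysis.

This also explains the $\log\log n$ term: $\lambda$ must exceed $\ln n$ by enough to bring that factor close to $1$. The choice $\lambda=\ln n+\ln\ln n$ in Theorem 1 gives the ratio $\ln n+\ln\ln n+2+o(1)$. We do not know whether some algorithm achieves $H_n+O(1)$.

For general metrics, the $O(\log n)$ ratio conjectured in [2] is ruled out by the $\Omega(\log^2n)$ lower bound of Bubeck, Coester and Rabani [13]. It would still be interesting to find an analogue of Lemma 2 that recovers the $O(\log n)$ bounds for weighted stars and hierarchically separated trees [6, 7].
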